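# Counting Makes Fitting Concepts Small

Claude

*Autonomous unpublished manuscript*

## Abstract

Qualified number restrictions are added to concept learners so that more sets of examples can be fitted. We ask whether they also make fitting concepts smaller, and show that at fixed role depth the worst case improves exponentially. In a database of degree $\ell$, two individuals that can be separated at role depth $d$ can be separated with $(\lfloor\log_2\ell\rfloor+1)^d$ atom occurrences. This bound is exact, whereas $\mathcal{ALC}$ can need $\Omega(\ell^d)$. As a consequence, smallest fitting concepts become easier to find. For fixed depth and two examples, the problem is NP-complete in $\mathcal{ALC}$. With counting, it takes time $|I|^{O(\log^d|I|)}$ on a database $I$, for any fixed number of examples. For two examples at depth one we give a polynomial time algorithm. In every other case the exponent is optimal under the Exponential Time Hypothesis, which for one case we assume in its non-uniform form.

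## 1 Introduction

A concept learner receives a database with positive and negative examples and has to describe what separates them. The description should be short, both for its readers and for the sake of generalization. *Bounded fitting* finds a shortest one by searching, in stages $k=1,2,\dots$, through the concepts with $k$ operators [ten Cate et al., 2023; Funk et al., 2025]. Its cost is governed by the stage at which a fitting concept first appears.

Funk, Jung and Voellmer [2026] extend this method to $\mathcal{ALCQI}(f)$, which adds qualified number restrictions, inverse roles and feature comparisons to $\mathcal{ALC}$. In stage $k$ they admit numbers up to $g(k)$. For $\mathcal{ALCQ}$ they prove that every schedule $g$ between linear and exponential gives an Occam algorithm, and they leave the choice to the user. They also compute concepts of optimal accuracy in polynomial time, but as DAGs, and the resulting concepts are very large in their experiments. Finally, they show that size-restricted fitting is NP-complete for two examples, by a reduction that deliberately makes counting useless.

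This raises the question of what large numbers achieve when they *can* be used. Do they only separate more examples, or do they guarantee smaller concepts and an easier search? We answer this in three steps.

First, we show that counting guarantees small concepts. For $m$ examples in a database of degree $\ell$, the best accuracy attainable at role depth $d$ is attained by a concept with $O(m(\log 2\ell)^d)$ operators, without sharing of subconcepts. It can be computed in polynomial time for $d=O(\log|I|/\log\log|I|)$.

Second, we show that this bound is optimal and that large numbers are essential for it. At fixed depth and with two examples, the schedule $g(k)=2^k$ always succeeds after polylogarithmically many stages. Every polynomial schedule may need $|I|^{\Omega(1)}$ stages, even when an $\mathcal{ALC}$ concept fits.

Third, we determine the complexity of finding a smallest fitting concept for every fixed depth and every fixed number of examples. The table shows the results for two examples. The lower bound in its last entry is conditional.

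| | $\mathcal{ALC}$ | $\mathcal{ALCQ}$ to $\mathcal{ALCQI}(f)$ |
|---|---|---|
| atom occurrences needed at depth $d$ | $\Omega(\ell^d)$ | exactly $(\lfloor\log\ell\rfloor+1)^d$ |
| minimization, $d=1$ | NP-complete | polynomial time |
| minimization, fixed $d\ge2$ | NP-complete | time $\lvert I\rvert^{\Theta(\log^d\lvert I\rvert)}$ |

Proofs not given in the main text are in the appendix.

**Related Work.** Concepts that fit two examples are known in verification as distinguishing formulas. Cleaveland [1990] computes them as DAGs of polynomial size. Wißmann et al. [2022] obtain quasilinear DAGs for many kinds of systems, including weighted ones. Figueira and Gorín [2010] prove an exponential lower bound on tree size in basic modal logic, and Bordais and Neider [2025] give general exponential upper bounds. Martens and Groote [2023] show that minimizing size is NP-hard in Hennessy–Milner logic, while minimizing depth is tractable. We know of no earlier polylogarithmic size bound for logics with counting, and of no result that counting makes minimization easier.

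Several of our tools are borrowed. Halving a family until one member remains is the standard argument for small witness sets [Kushilevitz et al., 1996; Wigderson and Yehudayoff, 2012]. Our parity gadgets follow the idea of Cai et al. [1992], and neutralizing small numbers by duplicating individuals is taken from Funk et al. [2026]. We also use the conjunction kernel [Khardon et al., 2005] and a pigeonhole argument from discrete tomography [Alpers and Larman, 2015]. Classical problems that are quasi-polynomial because their solutions are always small include domination in tournaments and computing the VC dimension [Megiddo and Vishkin, 1988; Papadimitriou and Yannakakis, 1996].

## 2 Background

We use the setting of Funk et al. [2026]. The $\mathcal{ALCQI}(f)$ concepts are
$$C,D::=\top\mid A\mid (f\bowtie v)\mid\neg C\mid C\sqcap D\mid(\bowtie n\ R.C),$$
where $A$ is a concept name, $v$ is a value from the totally ordered domain of the feature $f$, ${\bowtie}\in\{\le,\ge\}$, $n\ge0$, and $R$ is a role name $r$ or its inverse $r^-$. The constructors $\bot,\sqcup,\exists,\forall$ are the usual abbreviations. We call $(\bowtie n\ R.C)$ a *restriction*. Concept names and feature comparisons are *atoms*.

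A *database* $I$ is a finite set of facts $A(a)$, $r(a,b)$ and $f(a,v)$, with at most one value per feature and individual. Let $\mathrm{succ}^R(a)$ be the set of $R$-successors of $a$. Concepts are evaluated under the closed world assumption. Thus $(\bowtie n\ R.C)$ holds at $a$ if $|\mathrm{succ}^R(a)\cap C^I|\bowtie n$, and $(f\bowtie v)$ holds at $a$ if $a$ has an $f$-value $v'\bowtie v$. A concept *fits* disjoint sets $P,N$ of individuals if it holds on all of $P$ and nowhere on $N$. It *distinguishes* $a$ and $b$ if it holds at exactly one of them.

Throughout, $\mathcal L$ is any of $\mathcal{ALCQ}$, $\mathcal{ALCQI}$, $\mathcal{ALCQ}(f)$ and $\mathcal{ALCQI}(f)$. A database has *degree at most $\ell$* if $|\mathrm{succ}^R(a)|\le\ell$ for all $a$ and all roles $R$ of $\mathcal L$. We assume $\ell\ge2$. Logarithms are binary, and $[t]=\{1,\dots,t\}$.

Let $\mathrm{At}(I)$ be the set of atoms of $\mathcal L$ that use only names and values from $I$. Every atom of $\mathcal L$ is either empty in $I$ or has the same extension as a member of $\mathrm{At}(I)$.

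**Measures.** The *length* $|C|$ is the number of nodes in the syntax tree of $C$. We write $\mathrm{at}(C)$ for the number of atom occurrences, and $\|C\|$ for $|C|$ plus the sum of the numbers in restrictions. The latter corresponds to unary coding. The *depth* of $C$ is the nesting depth of restrictions. In stage $k$, *bounded fitting with schedule $g$* looks for a fitting concept with $|C|\le k$ whose numbers are at most $g(k)$. Schedules are non-decreasing and positive.

**Bounded Bisimilarity.** Write $a\sim_0b$ if $a$ and $b$ satisfy the same atoms. Write $a\sim_{d+1}b$ if $a\sim_db$ and
$$|\mathrm{succ}^R(a)\cap Y|=|\mathrm{succ}^R(b)\cap Y|$$
for every role $R$ of $\mathcal L$ and every $\sim_d$-class $Y$. These are the finite stages of counting bisimilarity [de Rijke, 2000], and they are computable in polynomial time. By induction, the extension of an $\mathcal L$ concept of depth at most $d$ is a union of $\sim_d$-classes.

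**Example 1.** Let $b$ have $q$ successors, the $i$-th of which satisfies all of $A_1,\dots,A_q$ except $A_i$. Let $a$ have copies of these and one more successor that satisfies all $q$ names. Every $\mathcal{ALC}$ concept that fits $\{a\},\{b\}$ mentions all $q$ names. With counting, $(\ge q+1\ r.\top)$ fits.

## 3 The Size of Fitting Concepts

We show that a shortcut of this kind is always available.

**Theorem 1.** *Let $I$ have degree at most $\ell$, let $h=\lfloor\log\ell\rfloor+1$, let $m=|P|+|N|\ge1$, and let $d\ge1$. In time polynomial in $|I|$ and $h^d$, one can compute an $\mathcal L$ concept $C$ of depth at most $d$ that labels as many examples correctly as any $\mathcal L$ concept of depth at most $d$, and that satisfies*
$$|C|=O(m\,h^d)\qquad\text{and}\qquad\|C\|=O(m\,\ell\,h^{d-1}).$$
*It uses at most $(m-1)h^d$ distinct atoms and no number above $\ell$. The hidden constants are absolute.*

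The usual construction finds a class in which two individuals have different numbers of successors, and then separates this class from all others. That is more than counting requires. Classes with equal numbers cancel, and we are free to choose which of the remaining classes to isolate.

**Lemma 1.** *With $\ell,h$ as above, let $d\ge0$ and $a\not\sim_db$. There is a concept $C_{ab}$ of depth at most $d$ that fits $\{a\},\{b\}$ and has $\mathrm{at}(C_{ab})\le h^d$ and $|C_{ab}|\le4h^d-2$. It contains at most $\sum_{i<d}h^i$ restrictions, with numbers at most $\ell$. Moreover, $C_{ab}$ and $C_{ba}$ use the same atoms and have complementary extensions.*

*Proof.* We use induction on $d$ and construct $C_{ab}$ and $C_{ba}$ together. For $d=0$, take a distinguishing atom and its negation.

Let $d\ge1$. We may assume $a\sim_{d-1}b$. Then there is a role $R$ such that
$$\omega(Y)=|\mathrm{succ}^R(a)\cap Y|-|\mathrm{succ}^R(b)\cap Y|$$
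is non-zero for some $\sim_{d-1}$-class $Y$. Let $U$ be the set of classes with $\omega(Y)\neq0$. We have $1\le|U|\le2\ell$.

While $|U|>1$, choose $y,z$ from two different classes in $U$. The concepts $C_{yz}$ and $C_{zy}$ of depth at most $d-1$ divide $U$ into two non-empty parts. Record the concept that contains the smaller part, and replace $U$ by that part. After at most $\lfloor\log2\ell\rfloor=h$ steps, a single class $Y^*$ remains.

Let $D$ be the conjunction of the recorded concepts, or $\top$ if there are none. Then $D^I$ is a union of $\sim_{d-1}$-classes, and $Y^*$ is the only one among them with non-zero weight. Hence
$$|\mathrm{succ}^R(a)\cap D^I|-|\mathrm{succ}^R(b)\cap D^I|=\omega(Y^*)\ne0 .$$
Let $n$ be the larger of the two counts. The concepts $(\ge n\ R.D)$ and $(\le n-1\ R.D)$, in the appropriate order, serve as $C_{ab}$ and $C_{ba}$. Their length is at most $1+(h-1)+h(4h^{d-1}-2)\le4h^d-2$, because $h\ge2$. The other bounds follow directly from the induction hypothesis. ∎

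*Proof of Theorem 1.* As in Funk et al. [2026], keep in each $\sim_d$-class either the positive or the negative examples, whichever are more numerous. No concept of depth at most $d$ labels more examples correctly than are kept.

We fit the kept examples recursively. If they all have the same label, return $\top$ or $\bot$. Otherwise choose a positive $a$ and a negative $b$, and note that $a\not\sim_db$. Return $(C_{ab}\sqcap C_1)\sqcup(C_{ba}\sqcap C_2)$, where $C_1$ fits the examples in $C_{ab}^I$ and $C_2$ fits the others. There are at most $m-1$ splits. The bounds follow from Lemma 1, using $\sum_{i<d}h^i\le2h^{d-1}$ and $h\le\ell$. Each round of Lemma 1 takes polynomial time with shared subconcepts, and unfolding the result takes time polynomial in $|I|$ and $h^d$. ∎

Since $2^k\ge\ell$ for $k\ge h$, we obtain a guarantee for bounded fitting.

**Corollary 1.** *If some $\mathcal L$ concept of depth $d\ge1$ fits $P,N$, then bounded fitting with schedule $g(k)=2^k$ stops by stage $O(mh^d)$.*

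The bound of Lemma 1 cannot be lowered by even one atom, also when deeper concepts are allowed.

**Theorem 2.** *For all $h\ge2$ and $d\ge1$ there is a database with $(d+1)2^h$ individuals and degree $2^{h-1}$, inverse roles included, with individuals $a,b$ such that*

1. *an $\mathcal{ALC}$ concept of depth $d$ fits $\{a\},\{b\}$, and*
2. *every $\mathcal{ALCQI}(f)$ concept $C$ that distinguishes $a$ and $b$ has $\mathrm{at}(C)\ge h^d$.*

*For the same degree and depth, $m$ examples may require $\lfloor m/2\rfloor h^d$ atom occurrences.*

For $h=2$, the database has two concept names and two role names. Thus exponential tree size, known for $\mathcal{ALC}$, remains unavoidable in $\mathcal{ALCQI}(f)$ when the depth is unbounded. We next show that small numbers do not give the savings of Theorem 1.

**Theorem 3.** *For all $q,d,\gamma\ge1$ there is a database with $(d+1)(q+1)(\gamma+1)$ individuals and degree at most $(q+1)(\gamma+1)$, inverse roles included, with individuals $a,b$ such that*

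1. *an $\mathcal{ALC}$ concept of depth $d$ fits $\{a\},\{b\}$, and*
2. *every $\mathcal{ALCQI}(f)$ concept $C$ with numbers at most $\gamma$ that distinguishes $a$ and $b$ has $\mathrm{at}(C)\ge q^d$.*

Fix $d$. With $\gamma=1$, we get the bound $\Omega(\ell^d)$ for $\mathcal{ALC}$. For $d\ge2$, counting therefore improves the worst case even under unary coding, to $O(\ell\log^{d-1}\ell)$. With $\gamma=g(q^d)$, we see that every polynomial schedule $g$ needs $|I|^{\Omega(1)}$ stages on inputs for which $g(k)=2^k$ needs $O(\log^d|I|)$.

## 4 Size-Restricted Fitting at Bounded Depth

For fixed $d\ge1$ and $m\ge2$, let $\mathrm{Fit}(d,m)$ be the following problem. Given $I$, examples $P,N$ with $|P|+|N|\le m$, and $k$ in unary, decide whether some $\mathcal L$ concept of depth at most $d$ and length at most $k$ fits $P,N$. The numbers in the concept are unrestricted.

For comparison, we first record what happens when numbers are small. This is a simple variant of the hitting set reductions of Funk et al. [2025; 2026].

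**Proposition 1.** *For every $d\ge1$, $\mathrm{Fit}(d,2)$ becomes NP-complete if the concept must belong to $\mathcal{ALC}$, or if its numbers must be at most $g(k)$ for a fixed polynomial schedule $g$.*

We use the Exponential Time Hypothesis (ETH) [Impagliazzo and Paturi, 2001] in the form that 3-SAT with $v$ variables cannot be solved in time $2^{o(v)}$. *Non-uniform ETH* excludes circuits of size $2^{o(v)}$.

**Theorem 4.** *Let $d\ge1$ and $m\ge2$ be fixed.*

1. *$\mathrm{Fit}(d,m)$ can be solved in time $|I|^{O(\log^d|I|)}$.*
2. *$\mathrm{Fit}(1,2)$ can be solved in polynomial time.*
3. *If $d\ge3$ or $m\ge3$, then $\mathrm{Fit}(d,m)$ cannot be solved in time $|I|^{o(\log^d|I|)}$, unless ETH fails.*
4. *$\mathrm{Fit}(2,2)$ cannot be solved in time $|I|^{o(\log^2|I|)}$, unless non-uniform ETH fails.*

*In Points 1 and 2, a shortest fitting concept of depth at most $d$ can be computed within the same time.*

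Under these hypotheses, every problem $\mathrm{Fit}(d,m)$ except $\mathrm{Fit}(1,2)$ is thus NP-intermediate.

*Proof of Points 1 and 2.* By Theorem 1, a shortest fitting concept of depth at most $d$ has length $O(\log^d|I|)$, if one exists. It suffices to use the roles of $I$, numbers up to $\ell+1$, the atoms in $\mathrm{At}(I)$, and one empty atom. These give polynomially many node labels, so enumeration proves Point 1.

For Point 2, the only non-trivial case is $P=\{a\}$ and $N=\{b\}$. If an atom distinguishes $a$ and $b$, then an atom or a negated atom is optimal. Otherwise, every fitting concept of depth one contains a restriction $(\bowtie n\ R.D)$ that distinguishes them. This restriction, or the complementary one of the same length, fits on its own. So for each role $R$, we seek a shortest $D$ of depth zero that holds at different numbers of $R$-successors of $a$ and $b$.

Let $\omega(y)=[y\in\mathrm{succ}^R(a)]-[y\in\mathrm{succ}^R(b)]$, where brackets denote truth values. For $H\subseteq\mathrm{At}(I)$, let $\Delta(H)$ be the sum of $\omega(y)$ over the individuals $y$ that satisfy all atoms in $H$. The indicator function of $D$ is a linear combination of indicator functions of conjunctions of its atoms. Hence no suitable $D$ exists if $\Delta$ vanishes everywhere. Otherwise, let $j$ be the least size of a set $H$ with $\Delta(H)\ne0$. Every suitable $D$ has at least $j$ atoms, so the conjunction of such a set $H$ is optimal.

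To find $j$, let $\kappa(y,z)$ be the number of atoms in $\mathrm{At}(I)$ that hold at both $y$ and $z$. Expanding the square gives
$$\sum_{|H|=i}\Delta(H)^2=\sum_{y,z}\omega(y)\,\omega(z)\binom{\kappa(y,z)}{i}.$$
The right-hand side is computable in polynomial time, and $j$ is the least $i$ for which it is positive. To find $H$, go through the atoms and discard an atom whenever the sum for $i=j$ over the remaining atoms stays positive. Each retained atom lies in every surviving solution, so the retained atoms form a solution. ∎

For Points 3 and 4, we encode a 3-CNF with $t^{d+1}$ variables in a database of size $2^{O(t)}$. Nested parity gadgets force every fitting concept to mention a name from each of $t^d$ groups of $2^t$ names. The length bound allows exactly one name per group, so the concept selects a truth assignment. It also allows only a single chain of $d$ restrictions.

The difficulty is to make one falsified clause defeat the concept, whatever numbers it uses. With three examples, a falsified clause places the count of the positive example between those of the two negative ones. With two examples and $d\ge3$, it forces one number to lie in two disjoint ranges. With two examples and $d=2$, it makes two multisets of counts coincide. The gadget for this last case comes from the pigeonhole principle, which is why Point 4 needs the non-uniform hypothesis.

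## 5 Conclusion

Counting reduces the worst-case branching of a separating concept from linear to logarithmic in the degree of the database. At fixed depth and with few examples, this makes smallest fitting concepts easier to find in $\mathcal{ALCQI}(f)$ than in $\mathcal{ALC}$. It also shows that schedules which are all Occam can differ exponentially in the number of stages they need.

The concepts of Theorem 1 grow linearly with the number of examples, so we claim no generalization guarantee for them. We have not evaluated them experimentally. We leave open whether Point 4 of Theorem 4 follows from uniform ETH, and which exponents are optimal over a fixed signature, since our reductions use a growing set of concept names.

## A Proofs for Section 3

For a bit vector $x$, let $|x|$ be its number of ones. Let $\mathrm{par}(x)=1$ if $x$ has an even number of zeros, and $\mathrm{par}(x)=0$ otherwise. The all-ones vector $\mathbf 1$ has $\mathrm{par}(\mathbf 1)=1$, and flipping any bit changes $\mathrm{par}$.

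### Proof of Theorem 2

Level $i$, for $0\le i\le d$, consists of the individuals $(i,x)$ with $x\in\{0,1\}^h$. For each $p\in[h]$, the database contains

- $A_p((0,x))$ whenever $x_p=1$, and
- $r_p((i,x),(i-1,y))$ whenever $i\ge1$ and $\mathrm{par}(y)=x_p$.

Each individual above level $0$ has exactly $2^{h-1}$ $r_p$-successors. Each individual below level $d$ has exactly $2^{h-1}$ $r_p$-predecessors.

Put $E_0=A_1\sqcap\dots\sqcap A_h$ and $E_i=\exists r_1.E_{i-1}\sqcap\dots\sqcap\exists r_h.E_{i-1}$. On level $i$, the concept $E_i$ holds exactly at $(i,\mathbf 1)$. Thus $\exists r_1.E_{d-1}$ holds at $a=(d,\mathbf 1)$ and fails at $b=(d,01\cdots1)$. This proves Point 1.

Let $Q_i(C)$ be the set of coordinates on which the Boolean function $x\mapsto[(i,x)\in C^I]$ depends.

*Claim 1.* $\mathrm{at}(C)\ge|Q_i(C)|\cdot h^i$ for all $C$ and $i$.

*Proof of Claim 1.* We use induction on $C$, for all levels simultaneously. The atom $A_p$ depends on one coordinate on level $0$. In all other cases, atoms and $\top$ are constant on each level. Negation changes neither side. For conjunctions, use $Q_i(C\sqcap D)\subseteq Q_i(C)\cup Q_i(D)$. Restrictions on roles that do not occur in the database are constant.

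Let $C=(\bowtie n\ r_p.D)$ and $Q_i(C)\ne\emptyset$. Then $i\ge1$ and $Q_i(C)=\{p\}$. Suppose that some coordinate is missing from $Q_{i-1}(D)$. Flipping it gives a bijection between the two parity classes of level $i-1$ that preserves $D$. Then $C$ is constant on level $i$, a contradiction. So $|Q_{i-1}(D)|=h$ and $\mathrm{at}(C)\ge h\cdot h^{i-1}$.

Let $C=(\bowtie n\ r_p^-.D)$ and $Q_i(C)\ne\emptyset$. Then $i<d$. All individuals on level $i$ have equally many $r_p$-predecessors, so $D$ is not constant on level $i+1$. Hence $\mathrm{at}(C)\ge h^{i+1}\ge|Q_i(C)|\cdot h^i$. This proves the claim.

Point 2 is the case $i=d$. For $m$ examples, take $\lfloor m/2\rfloor$ disjoint copies of the database with disjoint sets of concept names. In each copy, Claim 1 holds when only the occurrences of that copy's names are counted. Summing over the copies gives the bound. The disjunction of the fitting concepts of the copies fits all examples. ∎

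### Proof of Theorem 3

Level $i$, for $0\le i\le d$, consists of groups $G_{i,0},\dots,G_{i,q}$ of $\gamma+1$ individuals each. For $p\in[q]$, the name $A_p$ holds exactly on $G_{0,p}$. The role $r_p$ connects all of $G_{i,u}$ to all of $G_{i-1,v}$, unless $v=0$ and $u\ne p$.

Let $E_0$ be the conjunction of all $\neg A_p$, and $E_i$ the conjunction of all $\neg\exists r_p.E_{i-1}$. On level $i$, the concept $E_i$ holds exactly on $G_{i,0}$. So $\exists r_1.E_{d-1}$ fits $\{a\},\{b\}$ for $a\in G_{d,1}$ and $b\in G_{d,0}$.

By symmetry, every concept is constant on each group. Every count is therefore zero or larger than $\gamma$. So a restriction with number at most $\gamma$ and filler $D$ is equivalent in the database to $\top$, $\exists R.D$ or $\neg\exists R.D$. It suffices to treat concepts whose restrictions are existential. Let $Q_i(C)$ now be the set of $p\in[q]$ such that $C$ distinguishes $G_{i,p}$ from $G_{i,0}$.

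*Claim 2.* $\mathrm{at}(C)\ge|Q_i(C)|\cdot q^i$ for all such $C$ and all $i$.

*Proof of Claim 2.* Atoms, Boolean operators and absent roles are treated as in Claim 1.

Let $C=\exists r_p.D$ and $Q_i(C)\neq\emptyset$, so that $i\ge1$. All groups on level $i$ have the same $r_p$-successors, except that $G_{i,p}$ also has those in $G_{i-1,0}$. Thus $Q_i(C)=\{p\}$, and on level $i-1$ the concept $D$ holds exactly on $G_{i-1,0}$. Hence $\mathrm{at}(C)\ge q\cdot q^{i-1}$.

Let $C=\exists r_p^-.D$ and $Q_i(C)\ne\emptyset$, so that $i<d$. Every individual on level $i$ has an $r_p$-predecessor, so $D$ is not constant on level $i+1$. Hence $\mathrm{at}(C)\ge q^{i+1}\ge|Q_i(C)|\cdot q^i$. This proves the claim.

Point 2 is again the case $i=d$. ∎

## B Proofs for Section 4

### Proof of Proposition 1

Membership in NP follows by guessing the concept. For hardness, let non-empty sets $S_1,\dots,S_q\subseteq U$ and a bound $j\ge1$ be an instance of hitting set. Put $k=2j$ and $\gamma=g(k)$, or $\gamma=1$ in the case of $\mathcal{ALC}$. Regard the elements of $U$ as concept names. For each $i$, the negative example $b$ has $\gamma+1$ $r$-successors labeled with $U\setminus S_i$. The positive example $a$ has its own copies of these, and $\gamma+1$ further successors labeled with $U$.

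If $H$ is a hitting set and $X$ is its conjunction, then $\exists r.X$ fits and has length $2|H|$.

Conversely, let $C$ fit, and let $H$ be the set of names from $U$ in $C$. Suppose that $H\cap S_i=\emptyset$. After restricting labels to $H$, the two stars have the same leaf labels, each occurring more than $\gamma$ times. By induction, every subconcept of $C$ agrees on the two roots and on equally labeled leaves. This contradicts the choice of $C$, so $H$ is a hitting set. Since $C$ must contain a restriction, $|C|\ge2|H|$. ∎

### Proof of Theorem 4, Points 3 and 4

Let $\varphi$ be a 3-CNF with $M\ge1$ distinct clauses. After adding unused variables, it has $t^{d+1}$ variables for some $t\ge2$. For fixed $d$, this multiplies their number by at most a constant, and $M=t^{O(1)}$. Put
$$k=2t^d-1+d .$$
In each of three cases, we construct a database of size $2^{O(t)}$ whose examples have a fitting concept of depth at most $d$ and length at most $k$ iff $\varphi$ is satisfiable. An algorithm with running time $|I|^{o(\log^d|I|)}$ then decides satisfiability in time $2^{o(t^{d+1})}$. The fitting concepts we exhibit are in $\mathcal{ALCQ}$, and the converse directions hold for $\mathcal{ALCQI}(f)$. Hence all choices of $\mathcal L$ are covered.

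**Names.** Call the words $\sigma\in[t]^d$ *slots*, and distribute the variables so that each slot owns $t$ of them. For every slot $\sigma$ and every assignment $\alpha$ to its variables, there is a concept name $A_{\sigma,\alpha}$. This name *satisfies* a clause if $\alpha$ makes one of its literals true.

A *choice* $\Gamma$ contains exactly one name of each slot, and thus describes an assignment to all variables. Let $X_\Gamma$ be the conjunction of $\Gamma$, and let $c(\Gamma)$ be the number of clauses that $\Gamma$ falsifies. The *clause leaf* of a clause $\theta$ is an individual that carries exactly the names that do not satisfy $\theta$. It satisfies $X_\Gamma$ iff $\Gamma$ falsifies $\theta$.

**Trees.** All edges are $r$-edges directed away from the root. To *attach* a forest to an individual is to make the roots of a fresh copy of the forest its successors. For words $u$ over $[t]$ of length less than $d$, we define trees $T_u(x)$ for $x\in\{0,1\}^t$ and forests $F_u^\beta$ for $\beta\in\{0,1\}$.

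- $F_u^\beta$ consists of the trees $T_u(x)$ with $\mathrm{par}(x)=\beta$.
- If $u$ has length $d-1$, then $T_u(x)$ is a single individual. It carries all names except those of the slots $up$ with $x_p=0$.
- If $u$ is shorter, then $T_u(x)$ is an unlabeled root with $F_{up}^{x_p}$ attached for each $p\in[t]$.

For the empty word we write $T(x)$ and $F^\beta$. These trees have height $d-1$ and size $2^{O(t)}$.

*Claim 3.* If the names of one slot $\sigma$ are erased, then $F^0$ and $F^1$ become isomorphic.

*Proof of Claim 3.* We show $F_u^0\cong F_u^1$ for the proper prefixes $u$ of $\sigma$, from the longest to the shortest. Let $up$ be a prefix of $\sigma$. Flipping $x_p$ does not change the isomorphism type of $T_u(x)$. If $up=\sigma$, this holds because the names were erased, and otherwise it holds by induction. The flip exchanges the two parity classes, which proves the claim.

For a choice $\Gamma$, put $D_0=X_\Gamma$ and $D_{i+1}=(\ge t\ r.D_i)$. A restriction with filler $D_{d-1}$ has depth $d$ and length $k$.

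*Claim 4.* If $T_u(x)$ has height $i$, then its root satisfies $D_i$ iff $x=\mathbf 1$. If $i\ge1$, then exactly $|x|$ successors of the root satisfy $D_{i-1}$.

*Proof of Claim 4.* For $i=0$ this follows from the labeling. Let $i\ge1$. By induction, exactly one root of $F_{up}^1$ satisfies $D_{i-1}$, and no root of $F_{up}^0$ does. Both statements follow.

*Claim 5.* Let $a$ and $b$ be the roots of two trees that are connected components of the database and carry names only at depth $d$. Suppose that the two trees become isomorphic whenever the names of one slot are erased. Then every concept $C$ with $|C|\le k$ that distinguishes $a$ and $b$ has the form
$$(\bowtie_1n_1\ r.(\bowtie_2n_2\ r.\cdots(\bowtie_dn_d\ r.X_\Gamma)\cdots))\tag{1}$$
for a choice $\Gamma$, up to the order and bracketing of conjuncts.

*Proof of Claim 5.* Call an occurrence of a name *deep* if it lies in the scope of at least $d$ restrictions on $r$. Restrictions on $r^-$ are not counted. When $C$ is evaluated at a root, the other occurrences are evaluated only at depth less than $d$, where they are false. Replacing them by $\bot$ thus changes neither value of $C$. By the isomorphism assumption, every slot must have a deep occurrence.

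So $C$ has at least $t^d$ leaves, $t^d-1$ conjunctions and $d$ restrictions. These are already $k$ nodes, and hence there are no others. Each of the $d$ restrictions lies above all leaves, and therefore above all conjunctions. This proves the claim.

**Case 1: three examples and $d\ge1$.** For a clause $\theta$, obtain $F^\beta[\theta]$ from $F^\beta$ by erasing the names that satisfy $\theta$. Create three roots and attach

- to $a$, the forest $F^1$ and all $F^0[\theta]$;
- to $b$, the forest $F^0$ and all $F^0[\theta]$;
- to $b'$, the forest $F^0$ and all $F^1[\theta]$.

Let $P=\{a\}$ and $N=\{b,b'\}$. By Claims 3 and 5, only concepts $(\bowtie n\ r.D)$ of the form (1) need to be considered. Let $\delta$ be the number of roots of $F^1$ that satisfy $D$, minus the corresponding number for $F^0$.

Restrict all labels to $\Gamma$, which does not affect $D$. If $\Gamma$ falsifies $\theta$, then $F^\beta[\theta]$ coincides with $F^\beta$. If $\Gamma$ satisfies $\theta$, then some slot has no name left in $F^\beta[\theta]$, so $F^0[\theta]\cong F^1[\theta]$ by Claim 3. Consequently, if $b$ has $n_b$ successors in $D$, then
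$$a\text{ has }n_b+\delta\qquad\text{and}\qquad b'\text{ has }n_b+c(\Gamma)\,\delta .$$
If $c(\Gamma)\ge1$, the count of $a$ lies weakly between those of $b$ and $b'$. A restriction that holds at $a$ then holds at $b$ or at $b'$, so it does not fit. If $c(\Gamma)=0$, take $D=D_{d-1}$. Then $\delta=1$ by Claim 4, and $(\ge n_b+1\ r.D)$ fits.

**Case 2: two examples and $d\ge3$.** Let $u_1=1\cdots1$ and $u_2=2\cdots2$ be words of length $d-2$. They are different because $d\ge3$. Modify the construction by giving the root of each $T_{u_1}(x)$, as additional successors, $t$ copies of every clause leaf. Attach $F^1$ to the positive example $a$ and $F^0$ to the negative example $b$. The additions do not depend on $x$, so Claim 3 remains valid and Claim 5 applies.

If $c(\Gamma)=0$, no added leaf satisfies $X_\Gamma$. Then Claim 4 remains valid, and $\exists r.D_{d-1}$ fits.

Now let $C$ have the form (1) with $c(\Gamma)\ge1$. The root of $T_{u_1}(x)$ has $|x|+t\,c(\Gamma)\ge t$ successors in $X_\Gamma$. The root of $T_{u_2}(x)$ has $|x|\le t$ of them. A condition $\bowtie_dn_d$ is constant on the integers that are at least $t$, or on those that are at most $t$. So for some $u\in\{u_1,u_2\}$, the value of the innermost restriction at the root of $T_u(x)$ does not depend on $x$.

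Delete the individuals of depth $d$, and label those of depth $d-1$ with the value of the innermost restriction. These labeled trees determine the values of $C$ at $a$ and $b$. In them we have $F_u^0\cong F_u^1$, and the induction from Claim 3 gives $F^0\cong F^1$. Hence $C$ does not fit.

Both constructions take time $2^{O(t)}$, which proves Point 3.

**Case 3: two examples and $d=2$.** We need the following version of the pigeonhole construction of point sets with equal projections [Alpers and Larman, 2015].

*Claim 6.* There is a polynomial $W(z,w)$ of degree $M^{O(1)}$ with coefficients in $\{-1,0,1\}$ such that $W(z,1)\ne0$ and $W(z,z^c)=0$ for all $c\in[M]$, as polynomials in $z$.

*Proof of Claim 6.* Let $B=(M+2)^5$, so that $B>M(M+1)\log(B+1)$. There are $2^{B^2}$ polynomials with coefficients in $\{0,1\}$ and degree less than $B$ in each variable. For $c\in[M]$, substituting $w=z^c$ gives a polynomial of degree less than $(M+1)B$ with coefficients in $\{0,\dots,B\}$. The $M$ substitutions together have at most $(B+1)^{M(M+1)B}<2^{B^2}$ outcomes. So two different polynomials have the same outcome. Their difference $W_0$ is non-zero and vanishes at $w=z^c$ for all $c\in[M]$.

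As a polynomial in $w$ over the field $\mathbb Q(z)$, $W_0$ has fewer than $B$ roots. Let $e\ge0$ be least with $W_0(z,z^{-e})\neq0$. Then $e<B$. Put
$$W(z,w)=z^{eB}\,W_0(z,z^{-e}w).$$
This substitution maps monomials injectively to monomials with non-negative exponents. We have $W(z,1)\ne0$ by the choice of $e$. For $c\in[M]$ we have $-e<c-e\le M$, and so $W(z,z^c)=0$. This proves the claim.

For each monomial $z^iw^j$ of $W$, form padded copies of $F^0$ and $F^1$. In these, every root receives as additional successors $i$ leaves that carry all names, and $j$ copies of every clause leaf. If the coefficient of the monomial is $1$, attach the padded $F^1$ to the positive example $a$ and the padded $F^0$ to the negative example $b$. If it is $-1$, do the opposite. The database has size $2^{O(t)}$. Both forests get the same padding, so Claim 3 shows that Claim 5 applies.

Fix a choice $\Gamma$ and let $c=c(\Gamma)$. Write $n(y)$ for the number of successors of $y$ in $X_\Gamma$. By Claim 4, the root $y$ of a copy of $T(x)$ padded for $z^iw^j$ has $n(y)=|x|+i+jc$. Therefore
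$$\sum_{y\in\mathrm{succ}^r(a)}z^{n(y)}-\sum_{y\in\mathrm{succ}^r(b)}z^{n(y)}
=\sum_{x\in\{0,1\}^t}(-1)^{t-|x|}z^{|x|}\,W(z,z^c)=(z-1)^t\,W(z,z^c).$$

If $c\ge1$, this polynomial is zero. The successors of $a$ and of $b$ then have the same multiset of values $n(y)$, so no concept of the form (1) with choice $\Gamma$ fits.

If $c=0$, the polynomial is non-zero. Let $n$ be its degree. Then $(\ge n\ r.X_\Gamma)$ holds at different numbers of successors of $a$ and $b$. One further restriction gives a fitting concept of depth two and length $k$.

Given $W$, the construction takes time $2^{O(t)}$. The polynomial $W$ depends only on $M$, so the polynomials for all possible $M$ can be supplied as advice of length $t^{O(1)}$. An algorithm as in Point 4 would thus give circuits of size $2^{o(t^3)}$ for 3-SAT with $t^3$ variables. ∎
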